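\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}_+}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\gh}{\star}

\title[A short proof of the MOT formulation]{A short proof of the multimarginal optimal transport formulation of adversarial classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
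\keywords{Adversarial learning, Multiclass classification, Multimarginal optimal transport, Kantorovich duality, Saddle point}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Garc\'ia Trillos, Jacobs and Kim that adversarial classification with $K$ classes is equivalent to an optimal transport problem with $K$ marginals. We pass directly from couplings to attacks and from dual potentials to classifiers. One chain of inequalities then yields the transport formula, the minimax identity and the saddle point. No barycenter reformulation is needed, and the combinatorial part of the original proof is replaced by one division with remainder. The classifier we construct is always Borel measurable. The argument also determines the least mass that can be placed on the auxiliary ghost point.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about classification with $K$ labels when an adversary may perturb the data. Given a distribution $\mu$ of labeled points, the problem is
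\begin{equation}\label{eq:adv}
\inf_{f\in\F}\,\sup_{\tmu}\,\bigl\{R(f,\tmu)-C(\mu,\tmu)\bigr\}.
\end{equation}
A \emph{learner} picks any Borel probabilistic classifier $f$. An \emph{adversary} then replaces $\mu$ by $\tmu$, gains the $0$-$1$ risk $R(f,\tmu)$, and pays a transport cost $C(\mu,\tmu)$. Garc\'ia Trillos, Jacobs and Kim \cite{GJK} proved that this game is equivalent to a \emph{multimarginal optimal transport (MOT)} problem
\begin{equation}\label{eq:mot}
\min_{\pi\in\Pi_K(\mu)}\int\cc(z_1,\dots,z_K)\,d\pi(z_1,\dots,z_K),
\end{equation}
whose cost $\cc$ comes from the same game played on at most $K$ points. They also showed that the order of play does not matter, and that solutions of \eqref{eq:mot} and its dual yield a saddle point. We reprove all three assertions; see \textbf{Theorem}~\ref{thm:main}.

The proof in \cite{GJK} goes through a generalized barycenter problem, its decomposition over subsets of labels, two intermediate MOT problems, a localization lemma, and three dual problems, whose values are identified by Sion's theorem and Lipschitz approximation of the cost. These duals are then compared with the dual of \eqref{eq:mot} by a case analysis of several pages, which merges rows of a $K\times K$ array and counts its empty cells.

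Two observations remove these steps. First, the inequality that the array serves to prove follows from \emph{a single tuple and its cyclic shifts} (\textbf{Lemma}~\ref{lem:key}). Second, both bounds on the MOT value can be proved for the payoff of the game itself, so that the two orders of play are squeezed between \eqref{eq:mot} and its dual. Besides basic measure theory we use two classical results: Kantorovich duality for MOT, which \cite{GJK} also quotes, and a measurable selection theorem, which justifies a choice made there without comment. The whole proof is in sections \ref{sec:local} and \ref{sec:proof}.

Several ingredients are taken from \cite{GJK}: the gluing of local attacks, the use of MOT duality to join the two bounds, and the formulas for the potentials $\psi_i$ and for the classifier. Tuples with repeated points also occur there, as the merged rows of the array. Symmetrizing potentials is standard for symmetric costs (see, e.g., \cite{DeP}). Restricting to a countable union of compact sets in order to obtain a measurable potential is likewise a familiar device in optimal transport (compare \cite{AP}).

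The link between adversarial classification and transport was first developed for two classes \cite{BCM,PJ,GM}. For finite data sets and hard constraints on the attacker, the multiclass problem is a fractional packing program on a hypergraph \cite{FMS,Dai}. Subsequent work treats algorithms \cite{GJKW}, general convex losses \cite{GG} and limit theorems \cite{KK}. It uses formulations indexed by subsets of labels, and we know of no other proof of the equivalence with \eqref{eq:mot}. In \cite{GJK} the measurability of the optimal classifier is a hypothesis. The existence of a Borel saddle point was proved afterwards, for symmetric costs and by approximation, in \cite[Theorem 2.5]{GJK2}. Our construction gives that result too.

\subsection{Outline of paper}
Section \ref{sec:prelim} fixes notation and states the theorem. Section \ref{sec:local} settles semicontinuity and measurability for the game on at most $K$ points. Section \ref{sec:proof} proves the theorem. Section \ref{sec:examples}, which the proof does not use, examines the mass of the ghost and the assumption on the cost. We conclude in section \ref{sec:conclusions}.

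\section{Preliminaries}\label{sec:prelim}

Let $(\X,d)$ be a Polish space, let $K\ge2$, and put $[K]:=\{1,\dots,K\}$ and $\Z:=\X\times[K]$. For a Polish space $\mathcal S$, we write $\M(\mathcal S)$ for the finite nonnegative Borel measures on $\mathcal S$. With the topology of weak convergence this is again a Polish space. For $\rho\in\M(\Z)$ we set $\rho_i:=\rho(\,\cdot\times\{i\})$. We fix a nonzero data distribution $\mu\in\M(\Z)$. The set $\F$ consists of all Borel maps from $\X$ to the probability simplex $\Delta\subset\R^K$.

The adversary cannot change labels, and pays $c(x,y)$ to move a data point $x$ to the position $y$.

\begin{assumption}\label{ass:cost}
The cost $c:\X\times\X\to[0,\infty]$ is lower semicontinuous and vanishes on the diagonal. Whenever $\{x_n\}$ is bounded and $\sup_n c(x_n,y_n)<\infty$, the sequence $\{(x_n,y_n)\}$ is precompact.
\end{assumption}

\begin{remark}\label{rem:order}
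This is the assumption of \cite{GJK}. The arguments of $c$ appear in both orders there, which is immaterial for symmetric costs. We do not assume symmetry and always write the data point first. Section \ref{sec:order} shows that the bounded sequence has to be the sequence of data points.
\end{remark}

A \emph{plan} is a measure $\gamma\in\M(\Z\times\X)$. We denote by $\gamma^0,\gamma^1\in\M(\Z)$ its images under $(x,i,y)\mapsto(x,i)$ and $(x,i,y)\mapsto(y,i)$, that is, the data before and after the attack. With $\inf\emptyset=\infty$, the transport cost is
\[
C(\rho,\tmu):=\inf\Bigl\{\int c(x,y)\,d\gamma\;:\;\gamma^0=\rho,\ \gamma^1=\tmu\Bigr\}.
\]
The \emph{classification power}, the risk and the learner's payoff are
\begin{gather*}
B(f,\tmu):=\sum_{i\in[K]}\int f_i\,d\tmu_i,\qquad R(f,\tmu):=\tmu(\Z)-B(f,\tmu),\\
G(f,\tmu):=B(f,\tmu)+C(\mu,\tmu).
\end{gather*}
We let $\tmu$ range over $\M(\Z)$. Since $C(\mu,\tmu)=\infty$ unless $\tmu(\Z)=\mu(\Z)$, the objective in \eqref{eq:adv} equals $\mu(\Z)-G(f,\tmu)$. Thus \eqref{eq:adv} amounts to
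\begin{equation}\label{eq:supinf}
\widetilde B^*_\mu:=\sup_{f\in\F}\,\inf_{\tmu}\,G(f,\tmu).
\end{equation}
In the dual game the adversary moves first. We define its value for arbitrary data $\rho\in\M(\Z)$:
\begin{equation}\label{eq:infsup}
B^*_\rho:=\inf_{\tmu}\,\sup_{f\in\F}\,\bigl\{B(f,\tmu)+C(\rho,\tmu)\bigr\}.
\end{equation}

To express these quantities through plans, put
\[
L(f,\gamma):=\int\bigl(f_i(y)+c(x,y)\bigr)\,d\gamma(x,i,y),\qquad J(\gamma):=\sup_{f\in\F}L(f,\gamma).
\]
We have $L(f,\gamma)=B(f,\gamma^1)+\int c\,d\gamma$, and the last term does not involve $f$. Hence
\begin{equation}\label{eq:plans}
G(f,\tmu)=\inf_{\gamma^0=\mu,\ \gamma^1=\tmu}L(f,\gamma),\qquad B^*_\rho=\inf_{\gamma^0=\rho}J(\gamma).
\end{equation}

\begin{remark}
In \cite{GJK}, $B^*_\rho$ is also written with $\min\{\lambda(\X):\lambda\ge\tmu_i\text{ for all }i\}$ in place of $\sup_fB(f,\tmu)$. The two agree. Indeed, $B(f,\tmu)\le\lambda(\X)$ always holds, with equality when the density of $\lambda$ is the largest of the densities of the $\tmu_i$ and $f$ selects a label attaining it.
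\end{remark}

\subsection{Two classical theorems}

\begin{theorem}[Kantorovich duality {\cite[Theorems 2.6, 2.19, 2.21]{Kel}}]\label{thm:duality}
Let $\nu$ be a Borel probability measure on a Polish space $\mathcal S$, and let $k:\mathcal S^K\to[0,1]$ be lower semicontinuous. Then
\[
\min_\pi\int k\,d\pi=\max_\phi\sum_{j=1}^K\int\phi_j\,d\nu .
\]
Here $\pi$ ranges over the probability measures on $\mathcal S^K$ with all marginals equal to $\nu$, and $\phi$ over the $K$-tuples of $\nu$-integrable Borel functions $\phi_j:\mathcal S\to\R$ with $\sum_j\phi_j(\xi_j)\le k(\xi_1,\dots,\xi_K)$ everywhere.
\end{theorem}

\begin{theorem}[Measurable selection \cite{KRN}]\label{thm:selection}
Let $\mathcal S$ and $\mathcal T$ be Polish spaces, and for each $\xi\in\mathcal S$ let $M(\xi)\subseteq\mathcal T$ be nonempty and closed. Suppose that $\{\xi:M(\xi)\cap H\ne\emptyset\}$ is Borel for every closed (hence also every open) set $H\subseteq\mathcal T$. Then there is a Borel map $g:\mathcal S\to\mathcal T$ with $g(\xi)\in M(\xi)$ for all $\xi$.
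\end{theorem}

\subsection{The MOT problem}

Following \cite{GJK}, adjoin to $\Z$ an isolated point $\gh$, the \emph{ghost}, and set
\[
\Z_*:=\Z\cup\{\gh\},\qquad m:=2\mu(\Z),\qquad \nu:=\frac1m\,\mu+\frac12\,\delta_\gh .
\]
Let $\Pi_K(\mu)$ be the set of probability measures on $\Z_*^K$ with all marginals equal to $\nu$. For a tuple $\vec z=(z_1,\dots,z_K)\in\Z_*^K$ define
\[
\hmu_{\vec z}:=\frac1K\sum_{l\,:\,z_l\ne\gh}\delta_{z_l},\qquad \cc(\vec z):=B^*_{\hmu_{\vec z}} .
\]
This specifies problem \eqref{eq:mot}. Its dual is
\begin{equation}\label{eq:dual}
\max_{\phi\in\Phi}\D(\phi),\qquad \D(\phi):=\sum_{j=1}^K\int\phi_j\,d\nu,
\end{equation}
where $\Phi$ is the set of $K$-tuples of $\nu$-integrable Borel functions $\phi_j:\Z_*\to\R$ such that $\sum_j\phi_j(z_j)\le\cc(\vec z)$ for every $\vec z\in\Z_*^K$.

We can now state \cite[Theorem 2.8]{GJK}.

\begin{theorem}\label{thm:main}
Let \textbf{Assumption}~\ref{ass:cost} hold and let $\mu\in\M(\Z)$ be nonzero.
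\begin{enumerate}
\item[(i)] Problems \eqref{eq:mot} and \eqref{eq:dual} have solutions, and
\[
\frac{1}{2\mu(\Z)}B^*_\mu=\min_{\pi\in\Pi_K(\mu)}\int\cc\,d\pi=\max_{\phi\in\Phi}\D(\phi).
\]
\item[(ii)] $\widetilde B^*_\mu=B^*_\mu$.
\item[(iii)] Let $\pi^*$ and $\phi^*$ be any solutions of \eqref{eq:mot} and \eqref{eq:dual}. Define $\tmu^*:=\tmu^{\pi^*}$ and $f^*:=f^{\phi^*}$ by \eqref{eq:attack} and \eqref{eq:classifier} below. Then $f^*$ belongs to $\F$ and solves \eqref{eq:supinf}, the measure $\tmu^*$ solves \eqref{eq:infsup} for $\rho=\mu$, and $(f^*,\tmu^*)$ is a saddle point of \eqref{eq:adv}.
\end{enumerate}
\end{theorem}

\section{The local problem}\label{sec:local}

We first apply the direct method to the problem that defines $\cc(\vec z)$. This is the only place where the compactness in \textbf{Assumption}~\ref{ass:cost} is used.

\begin{proposition}\label{prop:local}
The cost $\cc$ is lower semicontinuous and takes values in $[0,1]$. There is a Borel map $\vec z\mapsto\gamma_{\vec z}$ from tuples to plans such that $\gamma_{\vec z}^0=\hmu_{\vec z}$ and $J(\gamma_{\vec z})=\cc(\vec z)$.
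\end{proposition}

\begin{proof}
The plan that moves nothing shows that $0\le\cc(\vec z)\le\hmu_{\vec z}(\Z)\le1$.

The supremum defining $J(\gamma)$ may be restricted to continuous $f$. To see this, approximate $f$ in $L^1(\sum_i\gamma^1_i)$ by bounded continuous maps into $\R^K$ and compose them with the nearest point projection onto $\Delta$, which is $1$-Lipschitz. For continuous $f$, the integrand of $L(f,\cdot)$ is nonnegative and lower semicontinuous. So $J$ is a supremum of lower semicontinuous functions and is itself lower semicontinuous.

For a closed set $H$ of plans, let
\[
\cc_H(\vec z):=\inf\{J(\gamma):\gamma\in H,\ \gamma^0=\hmu_{\vec z}\}.
\]
Suppose that $\vec z_n\to\vec z$ and $\cc_H(\vec z_n)\le t<\infty$. Choose $\gamma_n\in H$ with $\gamma_n^0=\hmu_{\vec z_n}$ and $J(\gamma_n)\le t+1/n$. The points of $\X$ occurring in the $\vec z_n$ lie in one compact set $E$. For $0<N<\infty$ the set $\{(x,i,y):x\in E,\ c(x,y)\le N\}$ is compact by \textbf{Assumption}~\ref{ass:cost}, and its complement has $\gamma_n$-measure at most $(t+1)/N$ by Markov's inequality. The $\gamma_n$ are therefore tight, with mass at most $1$, and a subsequence converges to some $\gamma\in H$ by Prokhorov's theorem. Since $\hmu_{\vec z_n}\to\hmu_{\vec z}$, we get $\gamma^0=\hmu_{\vec z}$ and $J(\gamma)\le t$. Thus $\cc_H$ is lower semicontinuous. Taking $\vec z_n=\vec z$ shows that the infimum is attained whenever it is finite.

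If $H$ is the set of all plans, then $\cc_H=\cc$ by \eqref{eq:plans}. Hence $\cc$ is lower semicontinuous, and the closed set $M(\vec z):=\{\gamma:\gamma^0=\hmu_{\vec z},\ J(\gamma)\le\cc(\vec z)\}$ is nonempty. It meets a closed set $H$ exactly when $\cc_H(\vec z)=\cc(\vec z)$. This is a Borel condition on $\vec z$, so \textbf{Theorem}~\ref{thm:selection} provides $\gamma_{\vec z}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Theorem \ref{thm:main}: upper bound}

A coupling $\pi\in\Pi_K(\mu)$ tells the adversary how to mix the local plans. Define
\begin{equation}\label{eq:attack}
\gamma^\pi:=m\int\gamma_{\vec z}\,d\pi(\vec z),\qquad \tmu^\pi:=(\gamma^\pi)^1 .
\end{equation}

\begin{proposition}\label{prop:upper}
For every $\pi\in\Pi_K(\mu)$ and $f\in\F$ we have $G(f,\tmu^\pi)\le m\int\cc\,d\pi$.
\end{proposition}

\begin{proof}
Each marginal of $\pi$ restricts to $\mu/m$ on $\Z$, so $(\gamma^\pi)^0=m\int\hmu_{\vec z}\,d\pi=\mu$. By \eqref{eq:plans} and the inequality $L(f,\gamma_{\vec z})\le J(\gamma_{\vec z})=\cc(\vec z)$,
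\[
G(f,\tmu^\pi)\le L(f,\gamma^\pi)=m\int L(f,\gamma_{\vec z})\,d\pi\le m\int\cc\,d\pi.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:main}: lower bound}

Fix $\phi\in\Phi$, and put $\sigma:=\phi_1+\dots+\phi_K$ and $\psi_i(x):=\sigma(x,i)+\sigma(\gh)$. Then
\begin{equation}\label{eq:value}
\sum_{i\in[K]}\int\psi_i\,d\mu_i=\int\sigma\,d\mu+\mu(\Z)\,\sigma(\gh)=m\,\D(\phi).
\end{equation}
The next lemma takes the place of \cite[Proposition 4.2]{GJK}. The idea is that a group of points, repeated as often as it fits into $K$ slots, fills more than half of them.

\begin{lemma}\label{lem:key}
For every nonempty $A\subseteq[K]$, all points $x_i\in\X$ $(i\in A)$ and every $y\in\X$,
\[
\sum_{i\in A}\psi_i(x_i)\le1+\sum_{i\in A}c(x_i,y).
\]
\end{lemma}

\begin{proof}
The cost $\cc(\vec z)$ does not depend on the order of the entries of $\vec z$. Adding the constraints $\sum_j\phi_j(z_j)\le\cc(\vec z)$ over the $K$ cyclic shifts of $\vec z$ therefore gives
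\begin{equation}\label{eq:cyclic}
\sum_{l=1}^K\sigma(z_l)\le K\,\cc(\vec z).
\end{equation}
Since $\cc(\gh,\dots,\gh)=0$, it follows that $\sigma(\gh)\le0$.

Let $s:=|A|$ and write $K=qs+r$ with $q\ge1$ and $0\le r<s$. Let $\vec z$ consist of $q$ copies of each $(x_i,i)$, $i\in A$, and $r$ ghosts. The plan $\gamma:=\frac qK\sum_{i\in A}\delta_{(x_i,i,y)}$ has $\gamma^0=\hmu_{\vec z}$, so $\cc(\vec z)\le J(\gamma)$. Using $qs\,\sigma(\gh)\le r\,\sigma(\gh)$, then \eqref{eq:cyclic}, and finally $\sum_{i\in A}f_i(y)\le1$ for $f\in\F$, we obtain
\[
q\sum_{i\in A}\psi_i(x_i)\le q\sum_{i\in A}\sigma(x_i,i)+r\,\sigma(\gh)\le K J(\gamma)\le q\Bigl(1+\sum_{i\in A}c(x_i,y)\Bigr).\qedhere
\]
\end{proof}

By Lusin's theorem there are compact sets $D_{i,n}\subseteq\X$ such that $\psi_i|_{D_{i,n}}$ is continuous and $D_i:=\bigcup_nD_{i,n}$ has full $\mu_i$-measure. With $\sup\emptyset=-\infty$, define
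\begin{equation}\label{eq:classifier}
\begin{aligned}
h_i(y)&:=\max\Bigl\{0,\ \sup_{x\in D_i}\bigl(\psi_i(x)-c(x,y)\bigr)\Bigr\},\\
f^\phi_i(y)&:=h_i(y)+\frac1K\Bigl(1-\sum_{j\in[K]}h_j(y)\Bigr).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:lower}
We have $f^\phi\in\F$, and $G(f^\phi,\tmu)\ge m\,\D(\phi)$ for every $\tmu\in\M(\Z)$.
\end{proposition}

\begin{proof}
The function $\psi_i(x)-c(x,y)$ is upper semicontinuous on $D_{i,n}\times\X$. As $D_{i,n}$ is compact, its supremum over $x\in D_{i,n}$ is upper semicontinuous in $y$. Taking the supremum over $n$ shows that $h_i$ is Borel.

Given $y$, let $A:=\{i:h_i(y)>0\}$. If $A\neq\emptyset$, \textbf{Lemma}~\ref{lem:key} gives $\sum_{i\in A}(\psi_i(x_i)-c(x_i,y))\le1$, and we may take the supremum over each $x_i\in D_i$ separately. In all cases, then, $\sum_ih_i(y)\le1$. Hence $f^\phi\in\F$ and $f^\phi_i\ge h_i$.

In particular $f_i^\phi(y)+c(x,y)\ge\psi_i(x)$ for all $x\in D_i$ and $y\in\X$. If $\gamma^0=\mu$, this inequality holds $\gamma$-almost everywhere. Integrating it and using \eqref{eq:value} gives $L(f^\phi,\gamma)\ge m\,\D(\phi)$. Now apply \eqref{eq:plans}.
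\end{proof}

\subsection{Back to the adversarial problem \eqref{eq:adv}}

\begin{proof}[Proof of \textbf{Theorem}~\ref{thm:main}]
By \textbf{Proposition}~\ref{prop:local} and \textbf{Theorem}~\ref{thm:duality}, problems \eqref{eq:mot} and \eqref{eq:dual} have solutions, and any solutions $\pi^*,\phi^*$ satisfy $\int\cc\,d\pi^*=\D(\phi^*)$. \textbf{Propositions}~\ref{prop:upper} and \ref{prop:lower}, together with $\sup\inf\le\inf\sup$, give
\[
m\,\D(\phi^*)\le\inf_{\tmu}G(f^*,\tmu)\le\widetilde B^*_\mu\le B^*_\mu\le\sup_{f\in\F}G(f,\tmu^*)\le m\int\cc\,d\pi^* .
\]
The two ends agree, so equality holds throughout. This proves (i), (ii), and the optimality of $f^*$ and $\tmu^*$. It also shows that
\[
G(f,\tmu^*)\le B^*_\mu\le G(f^*,\tmu)\qquad\text{for all }f\in\F,\ \tmu\in\M(\Z).
\]
Taking $f=f^*$ and $\tmu=\tmu^*$ gives $G(f^*,\tmu^*)=B^*_\mu$. Since the objective of \eqref{eq:adv} is $\mu(\Z)-G$, the pair $(f^*,\tmu^*)$ is a saddle point of \eqref{eq:adv}.
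\end{proof}

\begin{remark}
The special choice of $D_i$ serves only to make $h_i$ Borel. The proof works for any Borel sets $D_i$ of full $\mu_i$-measure for which the $h_i$ are Borel. If $D_i$ is the support of $\mu_i$, then $h$ is the classifier of \cite[Corollary 4.7]{GJK}, where it is assumed to be measurable, and $f^\phi$ merely distributes the probability that $h$ leaves unassigned. The attack \eqref{eq:attack} is the one given there, with the factor $m$ restoring the total mass.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The mass of the ghost and the binary case}

The proof shows exactly how much mass the ghost needs. For $0\le\theta<1$, let $\Pi_K^\theta(\mu)$ be the set of probability measures on $\Z_*^K$ with all marginals equal to $(1-\theta)\mu/\mu(\Z)+\theta\delta_\gh$.

\begin{proposition}\label{prop:ghost}
Under \textbf{Assumption}~\ref{ass:cost}, the identity
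\begin{equation}\label{eq:theta}
\frac{1-\theta}{\mu(\Z)}B^*_\mu=\min_{\pi\in\Pi_K^\theta(\mu)}\int\cc\,d\pi
\end{equation}
holds for all nonzero $\mu\in\M(\Z)$ if and only if $\theta\ge\theta_K:=\frac1K\bigl\lfloor\frac{K-1}2\bigr\rfloor$.
\end{proposition}

\begin{proof}
Let $\theta\ge\theta_K$. Repeat section \ref{sec:proof} with the new marginal, with $m:=\mu(\Z)/(1-\theta)$, and with $\psi_i(x):=\sigma(x,i)+\frac{\theta}{1-\theta}\sigma(\gh)$. We still have $\sum_i\int\psi_i\,d\mu_i=m\,\D(\phi)$. The only change is that \textbf{Lemma}~\ref{lem:key} now requires $r\le\frac\theta{1-\theta}qs$, that is, $r\le\theta K$. This holds because $r<qs=K-r$ forces $r\le\lfloor(K-1)/2\rfloor$.

Conversely, fix $x_0\in\X$. For $\rho=\sum_ia_i\delta_{(x_0,i)}$ we have $B^*_\rho=\max_ia_i$, since the adversary can move nothing and the learner can use a constant classifier. Let $s:=\lfloor K/2\rfloor+1$ and $\mu:=\sum_{i\le s}\delta_{(x_0,i)}$, so that the left side of \eqref{eq:theta} is $(1-\theta)/s$. Let $n_i(\vec z)$ count the entries of $\vec z$ equal to $(x_0,i)$. For every $\pi\in\Pi_K^\theta(\mu)$,
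\[
\int\cc\,d\pi=\frac1K\int\max_{i\le s}n_i\,d\pi\ge\frac1{Ks}\int\sum_{i\le s}n_i\,d\pi=\frac{1-\theta}{s}.
\]
If \eqref{eq:theta} holds, then $n_1=\dots=n_s$ almost surely under an optimal $\pi$. The common value is at most $1$ because $2s>K$. Hence $K(1-\theta)\le s$, which says that $\theta\ge\theta_K$.
\end{proof}

Thus $1/2$ is the smallest ghost mass that works for every $K$. Since $\theta_2=0$, two classes need no ghost at all. For the cost equal to $0$ when $d(x,y)\le\varepsilon$ and to $\infty$ otherwise, this last fact was noted in \cite[section 5.1]{GJK}, where it recovers the formula of \cite{GM}.

\subsection{An asymmetric cost}\label{sec:order}

We justify the convention in Remark~\ref{rem:order}. Let $\X=\{1,2,\dots\}$ with the usual distance, and let $c(x,y)$ equal $0$, $1/y$ or $\infty$ according as $y=x$, $y>x$ or $y<x$. This cost satisfies the variant of \textbf{Assumption}~\ref{ass:cost} in which $\{y_n\}$, rather than $\{x_n\}$, is assumed bounded. Take $K=2$ and $\mu=\delta_{(1,1)}+\delta_{(2,2)}$. As $\X$ is discrete, \textbf{Theorem}~\ref{thm:duality} provides solutions of \eqref{eq:mot} and \eqref{eq:dual}.

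Moving both points to $n\ge3$ gives $\sup_fG(f,\tmu)=1+2/n$. On the other hand, $\tmu=\mu$ gives the value $2$, and every other $\tmu$ has positive cost and so gives a value larger than $1$. Hence $B^*_\mu=1$ is not attained, and under this variant of the assumption there need be no saddle point.

\section{Conclusions and future directions}\label{sec:conclusions}

The equivalence of \eqref{eq:adv} and \eqref{eq:mot} rests on two facts. Local attacks can be mixed, and the constraint on a classifier at a point $y$ involves at most one data point from each class. Kantorovich duality supplies the rest. Linearity of the loss enters when the potentials are turned into a classifier in \eqref{eq:classifier}. It would be interesting to know whether the nonlinear losses of \cite{GG} admit an equally direct description by a single MOT problem.

\end{document}
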